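# Cooperative Inverse Decision Theory at the Exact Almost Sure Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cooperative inverse decision theory (CIDT) elicits a decision threshold by choosing which examples an expert classifies. For an expert with uncertain preferences and margin $c|\tau-\tau^*|^\gamma$, Robertson, Zhang and Koyejo bound the error after $T$ classifications by $o(T^{-\delta})$ for each $\delta<1/(2\gamma)$. We determine the optimal almost sure error in the cooperative game, including its leading constant. For every $\gamma\ge 1/2$ it is
$$\min\{1,2^{1/\gamma-1}\}\left(\frac{\log\log T}{2c^2T}\right)^{1/(2\gamma)}.$$
No policy does better in the worst case, even if it sees the expert's thresholds. Ordinary classifications achieve this rate with constant one, without knowledge of $c$ or $\gamma$, and are therefore exactly optimal for $1/2\le\gamma\le1$. For $\gamma>1$ we prove that they cannot attain the optimal constant, whereas an expert who teaches on a vanishing fraction of rounds does attain it.

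## 1 INTRODUCTION

A classifier that assists a person should share that person's trade-off between false positives and false negatives. Inverse decision theory recovers this trade-off, in the form of a threshold, from observed decisions [Laidlaw and Russell, 2021]. In the cooperative version of [Robertson et al., 2023], the machine selects the examples and the expert may adapt its answers to help. Their Theorem 4.1 identifies an optimal joint policy for an expert with a fixed threshold. Their Theorem 4.5 gives a convergence rate for an expert whose threshold is random, as happens when answers come from a group.

The second result does not identify an optimal policy. Work on active learning and root finding sharpens its rate, but leaves logarithmic factors or unspecified constants. Such bounds are also too coarse to decide whether an uncertain expert gains from teaching differently than it classifies. Our contributions are the following.

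1. **A Law of the Iterated Logarithm.** In the observation model of their Theorem 4.5, one policy with no tuning has almost sure error at most $(1+o(1))(\log\log T/(2c^2T))^{1/(2\gamma)}$ for all $c>0$ and $\gamma\ge1/2$. This equals the guarantee for the sample median of the thresholds, which the policy never sees. No continuity or differentiability is assumed.
2. **Optimal Joint Policies.** We prove an almost sure lower bound for all policies, and we attain its constant for every $\gamma\ge1/2$.
3. **The Value of Teaching.** For $1/2\le\gamma\le1$, teaching does not improve the constant. For $\gamma>1$, it reduces the number of responses needed by a factor strictly greater than $1$ and at most $e^2/2$.

## 2 RELATED WORK

The analysis in [Robertson et al., 2023] builds on [Frazier et al., 2019], who combine probabilistic bisection [Horstein, 1963] with tests of power one. The exponent $1/(2\gamma)$ is the minimax exponent for active threshold learning [Castro and Nowak, 2008], and it can be reached adaptively up to logarithms [Ramdas and Singh, 2013]. The sequential-test bisection of [Yu et al., 2026] has error $O((\log^3T/T)^{1/(2\gamma)})$ uniformly in time at fixed confidence. The search of [Yan et al., 2016] uses tests with iterated-logarithm boundaries and unspecified constants. Our localization step is a variant of that search. Our claim of novelty concerns the constants and the lower bounds, rather than the order of the upper bound.

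Sharp constants are known under stronger assumptions. When the response curve has a positive derivative at the root, averaged stochastic approximation is efficient in distribution [Polyak and Juditsky, 1992] and almost surely [Pelletier, 2000]. An efficient bisection method for that case appears in [Yu et al., 2026]. Adaptive threshold queries match the sample median in symmetric log-concave location families [Kipnis and Duchi, 2022], and [Gretta and Price, 2023] find the leading constant of discrete noisy search at a prescribed probability gap. These results do not determine the constant under a margin condition alone, where the curve may have flat pieces and jumps at every scale.

Several of our tools are borrowed. Our walk is the up-and-down design of [Dixon and Mood, 1948], averaged and analyzed by the telescoping argument of online gradient descent. Our teaching response is an interval query, as used in one-bit mean estimation (see [Lau and Scarlett, 2026]). It exploits the small local fluctuations that underlie the quantile representation of [Bahadur, 1966]. Building a minimax estimate from two one-sided tests is in the spirit of [Huber, 1968]. Nesting hard instances to obtain a single hard distribution follows the approach of [Antos and Lugosi, 1998].

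## 3 LEARNING UNCERTAIN PREFERENCES FROM DECISIONS

In this section, we fix notation and recall the result that we improve. Examples are identified with their positive likelihood $x\in[0,1]$. A cumulative decision rule is one whose probability of a positive decision is nondecreasing in $x$. Following [Robertson et al., 2023, Lemma 4.3], we represent it by independent thresholds $S_1,S_2,\ldots\in[0,1]$ with distribution function $F$. Classifying $x_t$ in round $t$ produces
$$Y_t=2\,\mathbb I(S_t\le x_t)-1,\qquad \mathbb E[Y_t\mid\text{past},x_t]=m(x_t),\qquad m=2F-1. \tag{1}$$

**Definition 3.1.** Let $c,\gamma>0$ and $\omega(r)=2cr^\gamma$. The class $\mathcal F(c,\gamma)$ consists of all $F$ for which there is $\tau^*\in(0,1)$ such that
$$\operatorname{sign}(x-\tau^*)\,m(x)\ge\omega(|x-\tau^*|) \tag{2}$$
for every $x\ne\tau^*$ in some neighborhood of $\tau^*$.

If $\alpha(x)$ is the probability that a classification points toward $\tau^*$, then (2) reads $\alpha(x)-1/2\ge c|x-\tau^*|^\gamma$. It is therefore a local version of the hypothesis of the following result.

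**Theorem 3.2.** *[Robertson et al., 2023, Theorem 4.5] Suppose (2) holds on $[0,1]$ with $\gamma>1$, and fix $0<\delta<1/(2\gamma)$. Probabilistic bisection with repeated queries, averaged with weights depending on $\delta$, has error $o(T^{-\delta})$, where $T$ is the number of classifications used.*

The original conclusion is displayed with both an expectation and an almost sure limit. Theorem 4.2 below improves the rate under either reading.

## 4 OPTIMAL COOPERATIVE ELICITATION

Here we define the policies to be compared and state the main theorem. We then give the algorithms and their individual guarantees.

### 4.1 The Framework

The imitator R chooses queries, possibly at random, and reports an estimate $\hat\tau_T$ after every round $T$. In round $t$ the demonstrator H knows the current threshold $S_t$ and the public history, but does not know $F$. This describes a group whose members each know only their own preference. We distinguish three kinds of policy.

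**Direct:** H returns the classification (1). This is the model of Theorem 3.2.

**Teaching:** H returns one bit, which may be any agreed function of $S_t$ and the public history, including the current query.

**Full information:** R observes $S_t$ itself.

Define
$$h_T=\sqrt{\frac{2\log\log T}{T}},\qquad r_T=\omega^{-1}(h_T)=\left(\frac{\log\log T}{2c^2T}\right)^{1/(2\gamma)},\qquad \kappa_\gamma=\min\{1,2^{1/\gamma-1}\}.$$
A policy *achieves* the constant $K$ if, for every $F\in\mathcal F(c,\gamma)$,
$$\limsup_{T\to\infty}|\hat\tau_T-\tau^*|/r_T\le K\quad\text{almost surely}.$$
Let $K_{\rm dir}\ge K_{\rm teach}\ge K_{\rm full}$ be the infima of the achievable constants for the three kinds of policy. The policies in these infima may know $c$ and $\gamma$.

**Theorem 4.1.** *Let $c>0$. If $1/2\le\gamma\le1$, then*
$$K_{\rm full}=K_{\rm teach}=K_{\rm dir}=1.$$
*If $\gamma>1$, then*
$$K_{\rm full}=K_{\rm teach}=2^{1/\gamma-1}<K_{\rm dir}\le\min\left\{1,\ (e^2/2)^{1/(2\gamma)}\,2^{1/\gamma-1}\right\}.$$

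This theorem combines Theorems 4.2–4.5 below. For comparison, when (2) is an equality the sample median of $S_1,\dots,S_T$ has constant exactly one, by the law of the iterated logarithm for uniform quantiles [Bahadur, 1966].

### 4.2 Implementation

Epoch $k$ consists of the rounds $2^k<t\le2^{k+1}$. The algorithms start at a fixed epoch large enough for their schedules to fit. Earlier queries are arbitrary, and any estimate not yet defined is set to $1/2$.

The direct policy spends a vanishing fraction of each epoch on finding a short interval. The length of this interval sets the step size of a walk, which uses the remaining rounds. We write $\Pi_I$ for projection onto a closed interval $I$.

**Algorithm 1: Localization in epoch $k$**

1. Set $I=[0,1]$, $A=(\log k)^{9/8}$, $s=\lceil2^k/k^3\rceil$, and the query budget $b=2^k(\log k)^{-1/8}$.
2. While fewer than $k^2$ cuts have been made and $2s$ more queries fit in the budget:
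   - Query each of the two trisection points of $I$ exactly $s$ times.
   - If one has mean response $|\bar Y|>\sqrt{2A/s}$, cut $I$ at the leftmost such point. Keep the closed left part if $\bar Y>0$ and the closed right part otherwise.
   - If neither does, double $s$.
3. Return $I_k=I$.

**Algorithm 2: Direct elicitation**

1. Begin epoch $k$ with Algorithm 1, and set $x$ to the midpoint of $I_k$.
2. In each remaining round $t$ of the epoch, query $x_t=x$ and update $x\leftarrow\Pi_{I_k}(x-2^{-k/2}|I_k|\,Y_t)$. Call these *walk rounds*.
3. For $T$ in epoch $k$, let $J=\lceil\log\log k\rceil$, and let $\mathcal W_T$ be the set of walk rounds $t\le T$ in epochs $k-J,\dots,k$. Report the average of $x_t$ over $\mathcal W_T$.

The teaching policy spends almost all rounds classifying a few *pivot* examples. In the update rounds, H reports whether it would classify a new example differently from a pivot. Near $\tau^*$ this is a rare event, so its probability can be estimated very accurately.

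**Algorithm 3: Elicitation with teaching, epoch $k$**

1. Bisect $[0,1]$ for at most $k^2$ steps, querying each midpoint $\lceil2^{k/2}\rceil$ times. If its mean response has absolute value at most $2^{-k/6}$, stop and make it the pivot $p_k$. Otherwise keep the left half if the mean is positive and the right half if it is negative. If no step stops, call the epoch *decisive* and let $p_k$ be the midpoint of the final interval.
2. Split the rest of the epoch into $k$ nearly equal blocks. Begin each block with the update in step 3, and spend its other rounds on direct *pivot queries* at $p_k$. Always report the result of the last completed update.
3. An update starting at time $t$ returns $p_j$ if some epoch $j\in[k/2,k]$ is decisive. Otherwise:
   - Let $\mathcal P$ list, with multiplicity, the pivot queries made so far in these epochs. Let $\bar Y$ be their mean response.
   - To *evaluate* a point $x$, use $\lceil2^k/k^4\rceil$ rounds. In each, R announces $x$ and a uniform draw $P$ from $\mathcal P$. With current threshold $S$, H returns $B=|\mathbb I(S\le x)-\mathbb I(S\le P)|$. Let $\hat m(x)$ be $\bar Y$ plus the average of $2\operatorname{sign}(x-P)B$.
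   - For each level $v\in\{h_t,-h_t\}$, bisect $[0,1]$ for $k^2$ steps, keeping the left half exactly when the midpoint has $\hat m>v$. Return the average of the midpoints $z_+,z_-$ of the two final intervals.

Only $o(T)$ of the first $T$ rounds use the bit $B$. It can therefore be replaced by two ordinary classifications from the same group member without changing the constant.

### 4.3 Performance Guarantees

None of the three algorithms uses $c$ or $\gamma$. All proofs are in the appendix. The first guarantee applies to every expert covered by Theorem 3.2, with the same kind of responses.

**Theorem 4.2.** *For every $c>0$, $\gamma\ge1/2$ and $F\in\mathcal F(c,\gamma)$, Algorithm 2 satisfies*
$$\limsup_{T\to\infty}|\hat\tau_T-\tau^*|/r_T\le1\ \text{ almost surely},\qquad \mathbb E|\hat\tau_T-\tau^*|=o(r_T).$$

When $\gamma>1$, teaching gives a smaller constant.

**Theorem 4.3.** *For every $c,\gamma>0$, Algorithm 3 achieves $2^{1/\gamma-1}$.*

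The better of these two constants cannot be improved. The lower bound concerns a single distribution that does not change with $T$.

**Theorem 4.4.** *Let $c,\gamma>0$ and $K<\kappa_\gamma$. For every full-information policy there is $F\in\mathcal F(c,\gamma)$ such that $\limsup_T|\hat\tau_T-\tau^*|/r_T\ge K$ almost surely.*

### 4.4 Description-Experience Gap

It is suggested in [Robertson et al., 2023] that uncertainty can make the best teaching differ from ordinary classification. The next theorem proves a form of this against every direct policy, and also limits the size of the effect.

**Theorem 4.5.** *Let $c>0$ and $\gamma>1$.*

*(a) There is $g=g(\gamma)>0$ such that, for every direct policy, some $F\in\mathcal F(c,\gamma)$ satisfies $\limsup_T|\hat\tau_T-\tau^*|/r_T\ge(1+g)^{1/(2\gamma)}\kappa_\gamma$ almost surely.*

*(b) $K_{\rm dir}\le(e^2/2)^{1/(2\gamma)}\kappa_\gamma$.*

The reason for (a) is that, on a suitable response curve, the most informative queries for one horizon differ from those for another. A direct policy cannot concentrate on both sets. Part (b) and Theorem 4.2 together give $K_{\rm dir}\le\sqrt2\,K_{\rm teach}$ for every $\gamma>1$. If $c\le1/2$, the hard distributions in Theorems 4.4 and 4.5 satisfy (2) on all of $[0,1]$.

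| $\gamma$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| $K_{\rm teach}=K_{\rm full}$ | 1 | 0.71 | 0.63 | 0.57 |
| Upper bound on $K_{\rm dir}$ | 1 | 0.98 | 0.78 | 0.65 |

Table 1: The constants of Theorem 4.1, rounded.

## 5 LIMITATIONS

For $\gamma>1$ we determine the optimal constant of the cooperative game, but we only bracket the constant for direct policies. For $\gamma<1/2$ our upper and lower constants do not match. The results are asymptotic, the lower-order terms decay slowly, and we report no experiments. Our guarantees concern new policies rather than probabilistic bisection, and we do not claim its geometric rate under constant noise. We treat only the median preference.

## 6 CONCLUSIONS

We found the optimal almost sure elicitation error for uncertain preferences, with its constant, for every margin exponent $\gamma\ge1/2$. By this measure, one cooperative bit per round is as useful as the expert's entire threshold. That bit can be an ordinary classification exactly when $\gamma\le1$.

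## References

[Antos and Lugosi, 1998] Antos, A. and Lugosi, G. (1998). Strong minimax lower bounds for learning. *Machine Learning*, 30:31–56.

[Bahadur, 1966] Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37:577–580.

[Castro and Nowak, 2008] Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54(5):2339–2353.

[Dixon and Mood, 1948] Dixon, W. J. and Mood, A. M. (1948). A method for obtaining and analyzing sensitivity data. *Journal of the American Statistical Association*, 43:109–126.

[Frazier et al., 2019] Frazier, P. I., Henderson, S. G., and Waeber, R. (2019). Probabilistic bisection converges almost as quickly as stochastic approximation. *Mathematics of Operations Research*, 44(2):651–667.

[Gretta and Price, 2023] Gretta, L. and Price, E. (2023). Sharp noisy binary search with monotonic probabilities. *arXiv:2311.00840*.

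[Horstein, 1963] Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3):136–143.

[Howard et al., 2021] Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49(2):1055–1080.

[Huber, 1968] Huber, P. J. (1968). Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 10:269–278.

[Kipnis and Duchi, 2022] Kipnis, A. and Duchi, J. C. (2022). Mean estimation from one-bit measurements. *IEEE Transactions on Information Theory*, 68(9).

[Laidlaw and Russell, 2021] Laidlaw, C. and Russell, S. (2021). Learning the preferences of uncertain humans with inverse decision theory. *arXiv:2106.10394*.

[Lau and Scarlett, 2026] Lau, I. and Scarlett, J. (2026). Order-optimal sequential 1-bit mean estimation in general tail regimes. *arXiv:2604.07796*.

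[Pelletier, 2000] Pelletier, M. (2000). Asymptotic almost sure efficiency of averaged stochastic algorithms. *SIAM Journal on Control and Optimization*, 39(1):49–72.

[Polyak and Juditsky, 1992] Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855.

[Ramdas and Singh, 2013] Ramdas, A. and Singh, A. (2013). Algorithmic connections between active learning and stochastic convex optimization. In *Algorithmic Learning Theory*.

[Robertson et al., 2023] Robertson, Z., Zhang, H., and Koyejo, O. (2023). Cooperative inverse decision theory for uncertain preferences. In *AISTATS*, PMLR 206.

[Yan et al., 2016] Yan, S., Chaudhuri, K., and Javidi, T. (2016). Active learning from imperfect labelers. In *Advances in Neural Information Processing Systems*, pages 2128–2136.

[Yu et al., 2026] Yu, Y., Banerjee, M., and Ritov, Y. (2026). The root finding problem revisited: Beyond the Robbins-Monro procedure. *arXiv:2508.17591*, version of November 2026.

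## A PROOFS

In the upper bounds $F$ is fixed, and implied constants may depend on $F,c,\gamma$. Since $m$ is monotone, (2) holds on all of $[0,1]$ with $\omega$ replaced by $\omega_0(r)=2c_0r^\gamma$, for some $c_0=c_0(F)>0$.

### A.1 Proof of Theorem 4.2

Define $D_k$ by $2^k\omega_0(D_k/6)^2=200(\log k)^{5/4}$.

**Lemma A.1.** *Let $\gamma\ge1/2$ and let $k$ be large.*

*(a) With probability at least $1-8k^2\exp(-(\log k)^{9/8})$, we have $\tau^*\in I_k$ and $|I_k|\le D_k$.*

*(b) With probability at least $1-8k^2e^{-k^2}$, every point of $I_k$ is within $O((k^52^{-k})^{1/(2\gamma)})$ of $\tau^*$.*

*Proof.* Let $s_0$ be the initial value of $s$. There are at most $k^2$ cuts and $k$ doublings. By Hoeffding's inequality, with probability at least $1-8k^2e^{-u}$, every mean computed in Algorithm 1 is within $\sqrt{2u/s}$ of the corresponding $m(x)$. Also, one trisection point is always at distance at least $|I|/6$ from $\tau^*$, so it has $|m|\ge\omega_0(|I|/6)$.

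For (a), take $u=A$. Then every cut retains $\tau^*$. Put $q(I)=A/\omega_0(|I|/6)^2$. An iteration without a cut has $\omega_0(|I|/6)\le2\sqrt{2A/s}$, that is, $s\le8q(I)$. Each cut multiplies $q(I)$ by at least $(3/2)^{2\gamma}\ge3/2$. Hence at all times $s=s_0$ or $s\le16q(I)$.

If the loop ends after $k^2$ cuts, then $|I_k|\le(2/3)^{k^2}\le D_k$. Otherwise some iteration does not fit in the budget. Let $q=q(I_k)$, and count all queries including that iteration. Iterations with $s=s_0$ cost at most $2s_0(k^2+1)=o(b)$. Among the others, cuts cost at most $32q\sum_{i\ge1}(2/3)^i=64q$, doublings cost at most $32q$, and the last iteration costs at most $32q$. Thus $b\le o(b)+128q$. This gives $q\ge b/200$, which is equivalent to $|I_k|\le D_k$.

For (b), take $u=k^2$. Put $\zeta=k\sqrt{2/s_0}$ and $d=\omega_0^{-1}(2\zeta)$. A positive mean at $x$ implies $m(x)>-\zeta$ and so $x\ge\tau^*-d$. Similarly, a negative mean implies $x\le\tau^*+d$. Therefore $I_k$ meets $[\tau^*-d,\tau^*+d]$. An iteration without a cut has $|m|\le2\zeta$ at both points, so $|I|\le6d$. If every iteration cuts, then all $k^2$ cuts fit in the budget, and again $|I_k|\le6d$. Hence $I_k\subseteq[\tau^*-7d,\tau^*+7d]$. Finally, $\zeta^2\le2k^52^{-k}$. □

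Fix a large $k$ and write $\ell=\log k$. Let $E_k$ be the event that conclusion (a) holds in all epochs $j\in[k-J,k]$. Then $\mathbb P(E_k^c)$ decays faster than every power of $k$. For these $j$, set
$$\Lambda_j=\ell^{1/4}\,\omega(D_j)/D_j,\qquad\text{and note that}\quad 2^j\omega(D_j)^2=O(\ell^{5/4}). \tag{3}$$
The next lemma allows a drift in the walk, which we will need in Section A.5.

**Lemma A.2.** *Suppose the walk rounds of each epoch $j$ are shared between at most two walks in $I_j$ of the form*
$$x\leftarrow\Pi_{I_j}\big(x-2^{-j/2}|I_j|(Y_t-v_t)\big),$$
*with deterministic $|v_t|\le1$. Let $f_t:\mathbb R\to\mathbb R$ be deterministic functions such that, for $t$ in epoch $j\in[k-J,k]$:*

1. *$f_t$ is $\Lambda_j$-Lipschitz and $(x-\tau^*)f_t(x)\ge0$;*
2. *$f_t(x)(m(x)-v_t)\ge f_t(x)^2$ whenever $|x-\tau^*|\le D_j$;*
3. *along each walk of epoch $j$, the successive changes of $f_t$ in supremum norm sum to $O(\sqrt{\ell/2^j})$.*

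*Then there is a random variable $X_k\ge0$ with $\mathbb P(X_k\ge u)\le e^{-u}$ such that, on $E_k$ and for all $T$ in epoch $k$,*
$$\sum_{t\in\mathcal W_T}f_t(x_t)^2\le2X_k+O(J\ell^{7/8}).$$
*If the hypotheses hold for all large $k$, this sum is almost surely at most $(2+o(1))\log\log T$.*

*Proof.* Consider one walk in epoch $j$. Let $\eta=2^{-j/2}|I_j|$ and $G_t(x)=\int_{\tau^*}^xf_t$. The function $G_t$ is nonnegative and does not decrease as $x$ moves away from $\tau^*$. On $E_k$ we have $\tau^*\in I_j$, so projection cannot increase $G_t$. If $x_t^+$ is the next position of the walk, the Lipschitz bound gives
$$\eta f_t(x_t)(Y_t-v_t)\le G_t(x_t)-G_t(x_t^+)+2\Lambda_j\eta^2.$$
On $I_j$ we have $G_t\le\Lambda_j|I_j|^2/2$ and $|G_t-G_{t'}|\le|I_j|\,\|f_t-f_{t'}\|_\infty$. The walk has at most $2^j$ steps. Summing over any initial segment and using (3),
$$\sum f_t(x_t)(Y_t-v_t)\le3\cdot2^{j/2}\Lambda_jD_j+O(\sqrt\ell)=O(\ell^{7/8}). \tag{4}$$

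Next, consider the partial sums of $f_t(x_t)(m(x_t)-Y_t)-f_t(x_t)^2/2$ over the walk rounds of epochs $k-J,\dots,k$, in time order. Let $X_k$ be their maximum, including the empty sum. By Hoeffding's lemma their exponentials form a supermartingale, so Ville's maximal inequality gives $\mathbb P(X_k\ge u)\le e^{-u}$. By condition 2, on $E_k$,
$$\tfrac12f_t(x_t)^2\le\Big[f_t(x_t)(m(x_t)-Y_t)-\tfrac12f_t(x_t)^2\Big]+f_t(x_t)(Y_t-v_t).$$
Sum over $\mathcal W_T$ and apply (4) to each of the at most $2(J+1)$ walks. This proves the first claim.

By Borel–Cantelli, almost surely $E_k$ holds and $X_k\le\ell+2\log\ell$ for all large $k$. The second claim follows because $J\ell^{7/8}=o(\ell)$ and $\log\log T=\ell+O(1)$. □

*Proof of Theorem 4.2.* Take $v_t=0$. For $t$ in epoch $j$, writing $r=|x-\tau^*|$, take
$$f_t(x)=\operatorname{sign}(x-\tau^*)\min\{\omega(r),\ \Lambda_jr,\ \omega(D_j)\}.$$
For $\gamma\ge1$ the middle term is redundant, and the Lipschitz constant is $\gamma\omega(D_j)/D_j\le\Lambda_j$ for large $k$. For $\gamma<1$ the minimum is concave and nondecreasing in $r$, with initial slope $\Lambda_j$. So condition 1 holds. Condition 2 follows from (2), since $D_j\to0$. Condition 3 is immediate.

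Suppose $0<r\le D_j$ and $|f_t(x)|<\omega(r)$. With $u=r/D_j$ we have $\ell^{1/4}u<u^\gamma\le u^{1/2}$, and hence $u^{2\gamma}\le u<\ell^{-1/2}$. Therefore, for all $r\le D_j$,
$$\omega(r)^2\le f_t(x)^2+\ell^{-1/2}\omega(D_j)^2.$$
By (3), the last term contributes $O(\ell^{3/4})$ per epoch. The function $x\mapsto\omega(|x-\tau^*|)^2$ is convex because $2\gamma\ge1$. Jensen's inequality and Lemma A.2 now give, on $E_k$,
$$|\mathcal W_T|\,\omega(|\hat\tau_T-\tau^*|)^2\le2X_k+o(\ell), \tag{5}$$
with a deterministic remainder. The rounds up to $T$ outside $\mathcal W_T$ number at most $2^{k-J}+O(2^k\ell^{-1/8})=o(T)$. Thus almost surely $\omega(|\hat\tau_T-\tau^*|)^2\le(1+o(1))h_T^2$, which is the first claim.

Since $\mathbb EX_k\le1$, (5) also gives $\mathbb E[(|\hat\tau_T-\tau^*|/r_T)^{2\gamma};E_k]=o(1)$. By Jensen's inequality, $E_k$ contributes $o(r_T)$ to the expected error. By Lemma A.1(b), the error is at most $k^{O(1)}r_T$ outside an event of probability $e^{-k^2/2}$, and it never exceeds one. So $E_k^c$ contributes at most $k^{O(1)}r_T\,\mathbb P(E_k^c)+e^{-k^2/2}=o(r_T)$. □

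### A.2 Proof of Theorem 4.3

We use the upper half of the law of the iterated logarithm in the following standard form (see [Howard et al., 2021]). If a martingale $M_N$ satisfies $\mathbb E[e^{\lambda(M_N-M_{N-1})}\mid\text{past}]\le e^{\lambda^2/2}$ for all real $\lambda$, then almost surely $\limsup_N|M_N|/\sqrt{2N\log\log N}\le1$.

*Proof.* The estimate reported at time $T$ comes from an update that started at a time $t=(1-o(1))T$. It suffices to bound the error of that update. Let $k$ be its epoch.

*Pivots.* By Hoeffding's inequality and Borel–Cantelli, almost surely, for all large $j$, every mean in step 1 of epoch $j$ is accurate to within $2^{-j/6}$. A decisive epoch then has $|p_j-\tau^*|\le2^{-j^2}$, which is $o(r_t)$ for $j\ge k/2$. We may therefore assume that no epoch in $[k/2,k]$ is decisive. In that case every $P\in\mathcal P$ has $|m(P)|\le\beta_k:=2\cdot2^{-k/12}$.

Let $\bar m$ be the average of $m$ over $\mathcal P$. Steps 1 and 3 use $O(2^j/j)$ rounds of epoch $j$, so $|\mathcal P|=(1-o(1))t$. Apply the law above to the sum of $Y_i-m(x_i)$ over all pivot queries. The part of this sum that precedes epoch $k/2$ is $O(2^{k/4}\sqrt k)=o(th_t)$. Hence almost surely
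$$|\bar Y-\bar m|\le(1+o(1))h_t. \tag{6}$$

*Evaluations.* Condition on the history before an evaluation at $x$. The variables
$$V=2\operatorname{sign}(x-P)B=2\big(\mathbb I(S\le x)-\mathbb I(S\le P)\big)$$
are independent and bounded by two. They satisfy
$$\mathbb EV=m(x)-\bar m,\qquad \mathbb EV^2=2\,\mathbb E|m(x)-m(P)|\le2(|m(x)|+\beta_k).$$
By Bernstein's inequality, with probability at least $1-2e^{-k}$ their average differs from its mean by at most
$$O\Big(\sqrt{(|m(x)|+\beta_k)\,k^52^{-k}}+k^52^{-k}\Big)\le|m(x)|/k+o(2^{-k/2}).$$
Epoch $k$ contains at most $2k^3$ evaluations. By Borel–Cantelli and (6), almost surely every evaluation in the update satisfies
$$|\hat m(x)-m(x)|\le(1+o(1))h_t+|m(x)|/k, \tag{7}$$
uniformly as $t\to\infty$.

*Bisections.* Let $[a,a']$ be the final interval for the level $h_t$. Its length is $2^{-k^2}=o(r_t)$.

If $a>\tau^*$, then $a$ was evaluated with $\hat m(a)\le h_t$. By (7), $0<m(a)\le(2+o(1))h_t$. The global margin $\omega_0$ places $a$ in the neighborhood where (2) holds. Hence $a-\tau^*\le(2^{1/\gamma}+o(1))r_t$.

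If $a'<\tau^*$, then $a'$ was evaluated with $\hat m(a')>h_t$, while $m(a')<0$. By (7), $|m(a')|=o(h_t)$, so $\tau^*-a'=o(r_t)$.

Together with the symmetric argument for the level $-h_t$, this gives
$$-o(1)\le\frac{z_+-\tau^*}{r_t}\le2^{1/\gamma}+o(1),\qquad -2^{1/\gamma}-o(1)\le\frac{z_--\tau^*}{r_t}\le o(1).$$
The average of $z_+$ and $z_-$ is therefore within $(2^{1/\gamma-1}+o(1))r_t$ of $\tau^*$. □

### A.3 Proof of Theorem 4.4

Both lower bounds use the following scheme. Fix a large $k_0$. For $k\ge k_0$ let
$$n_k=(k!)^2,\qquad\delta_k=\sqrt{(\log k)/n_k},$$
and put $n_{k_0-1}=0$. *Stage* $k$ consists of the rounds in $(n_{k-1},n_k]$. We have
$$\log\log n_k\sim\log k,\qquad\delta_{k+1}/\delta_k\sim1/k,\qquad\sum_kn_k\delta_{k+1}^2<\infty.$$

Let $\xi=(\xi_k)_{k\ge k_0}$ have independent coordinates, each uniform on a set of at most four elements. Suppose almost every $\xi$ determines a distribution $F_\xi\in\mathcal F(c,\gamma)$, whose target $\tau^*$ lies in a window $W_{k+1}$ determined by $\xi_{\le k}$, for each $k$. Let $P_\xi(\cdot\mid x)$ be the law of one observation at query $x$. Fix a policy, and include its random seed in the initial history.

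**Lemma A.3.** *Suppose there are observation laws $Q_k(\cdot\mid x)$ determined by $\xi_{\le k}$, and $Q_k^0(\cdot\mid x)$ determined by $\xi_{<k}$, such that uniformly*
$$\Big|\frac{dP_\xi}{dQ_k}-1\Big|=O(\delta_{k+1}),\qquad\Big|\frac{dQ_k}{dQ^0_k}-1\Big|=O(\delta_k). \tag{8}$$
*Fix $\theta<1$ and a sequence $K_k\to K$. Suppose that for all large $k$, every $\xi_{<k}$ and every history through $n_{k-1}$, there are a value of $\xi_k$, a time $t$ in stage $k$, and an event $E$ determined by the history through $t$, such that:*

1. *$E$ has conditional probability at least $1/4$ when stage $k$ is generated by $Q_k^0$;*
2. *on $E$, $\sum_{n_{k-1}<i\le t}\chi^2\big(Q_k(\cdot\mid x_i)\,\|\,Q_k^0(\cdot\mid x_i)\big)\le2\theta\log k$;*
3. *on $E$, $\operatorname{dist}(\hat\tau_t,W_{k+1})\ge K_kr_t$.*

*Then some $F_\xi$ satisfies $\limsup_T|\hat\tau_T-\tau^*|/r_T\ge K$ almost surely.*

*Proof.* Fix $\xi_{<k}$, the history through $n_{k-1}$, and the stated $\xi_k,t,E$. Generate stage $k$ by $Q_k^0$, and let $1+Z_i$ be the likelihood ratio $dQ_k/dQ_k^0$ of observation $i$. Then $|Z_i|=O(\delta_k)$, its conditional mean is zero, and its conditional second moment is the divergence $\chi_i^2$ in condition 2. It follows that $\log(1+Z_i)$ has conditional mean $-(1/2+o(1))\chi_i^2$ and conditional variance $O(\delta_k^2)$.

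These variances sum to $O(\log k)$. By Chebyshev's inequality, on a subset of $E$ of probability at least $1/8$, the log likelihood ratio through $t$ is at least $-(\theta+o(1))\log k-O(\sqrt{\log k})$. So when stage $k$ is generated by $Q_k$, the event $E$ has probability at least $k^{-\theta-o(1)}\ge1/k$.

Let $\mathbb Q$ be the joint law of $\xi$ and the history when every stage $k$ is generated by $Q_k$. Let $\mathcal G_k$ be generated by $\xi_{\le k}$ and the history through $n_k$. Let $A_k\in\mathcal G_k$ be the event that $\operatorname{dist}(\hat\tau_t,W_{k+1})\ge K_kr_t$ for some $t$ in stage $k$. Under $\mathbb Q$, the coordinate $\xi_k$ is independent of $\mathcal G_{k-1}$. Hence $\mathbb Q(A_k\mid\mathcal G_{k-1})\ge1/(4k)$ for large $k$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_k$ occur $\mathbb Q$-almost surely.

Let $\mathbb P$ be the joint law when all observations come from $P_\xi$. By (8), the chain rule and the inequality $\mathrm{KL}\le\chi^2$, the divergence of $\mathbb P$ from $\mathbb Q$ up to any finite time is at most $O(\sum_kn_k\delta_{k+1}^2)<\infty$. The likelihood ratio martingale is therefore uniformly integrable, and $\mathbb P\ll\mathbb Q$. So infinitely many $A_k$ occur $\mathbb P$-almost surely. Fubini's theorem supplies a fixed $\xi$. □

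*Proof of Theorem 4.4.* Fix $\theta\in(0,1)$ and set
$$M_k=2\sqrt2\,\theta\delta_k,\qquad L_k=2\kappa_\gamma\,\omega^{-1}(M_k/2).$$
Then $\max\{\omega(L_k),2\omega(L_k/2)\}=M_k$. Since $\omega$ is convex or concave,
$$\omega(v)+\omega(L_k-v)\le M_k\qquad(0\le v\le L_k). \tag{9}$$

*Construction.* The window of level $k_0$ is the interval $[a_0,b_0]$ of length $L_{k_0}$ centered at $1/2$. A window $[a,b]$ of level $k$ has the two children $[a,a+L_{k+1}]$ and $[b-L_{k+1},b]$. On the closed gap between them, place the measure of total mass $M_k$ whose distribution function equals $\omega(x-a)$ for $a+L_{k+1}\le x<b-L_{k+1}$. It has an atom at each end of the gap.

Let $\mu$ be the sum of all these gap measures. The gap measures belonging to one level-$k$ window and its descendants have total mass
$$\Sigma_k=\sum_{j\ge k}2^{j-k}M_j=(1+o(1))M_k.$$
Write $\Sigma=\Sigma_{k_0}$, and take $k_0$ large enough that $1-\Sigma>\theta$. For $u\in[0,\Sigma]$, let $\nu_u$ be the probability measure consisting of $\mu/2$, an atom of mass $(1-u)/2$ at $a_0$, and an atom of mass $(1+u-\Sigma)/2$ at $b_0$.

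Let $\xi_k$ select the child $W_{k+1}$ of $W_k$, and let $\tau^*$ be the common point of the selected windows. For almost every $\xi$ it is interior to all of them. Let $F_\xi$ be the distribution function of $\nu_u$ with $u=\mu([0,\tau^*])$. Then $m(x)=\mu([0,x])-u$ on $[a_0,b_0)$, and $|m|=1$ elsewhere.

To check (2), let $x\in W_k\setminus W_{k+1}$ and write $W_k=[a,b]$. If $W_{k+1}$ is the left child, the gap of $W_k$ alone gives $\mu((\tau^*,x])\ge\omega(x-a)\ge\omega(x-\tau^*)$. If it is the right child, then by (9),
$$\mu((x,\tau^*])\ge M_k-\omega(x-a)\ge\omega(b-x)\ge\omega(\tau^*-x).$$
So $F_\xi\in\mathcal F(c,\gamma)$.

*Application of Lemma A.3.* Let $u_k$ be $\Sigma_k/2$ plus the total mass of the gap measures to the left of $W_k$. Then
$$|u-u_k|\le\Sigma_k/2,\qquad|u_{k+1}-u_k|=(M_k+\Sigma_{k+1})/2=(1+o(1))\sqrt2\,\theta\delta_k.$$
Take $P_\xi=\nu_u$, $Q_k=\nu_{u_{k+1}}$ and $Q_k^0=\nu_{u_k}$. These laws differ only at $a_0$ and $b_0$, where each has mass at least $(1-\Sigma)/2$. This gives (8), and for large $k$,
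$$n_k\,\chi^2(Q_k\|Q_k^0)\le\frac{n_k(u_{k+1}-u_k)^2}{1-\Sigma}\le2\theta\log k.$$

Take $t=n_k$. Under $Q_k^0$, the estimate $\hat\tau_t$ lies in one of the two closed half-lines bounded by the center of $W_k$ with probability at least $1/2$. Let $E$ be this event, and let $\xi_k$ select the child on the opposite side. On $E$,
$$\operatorname{dist}(\hat\tau_t,W_{k+1})\ge L_k/2-L_{k+1}=(\kappa_\gamma\theta^{1/\gamma}+o(1))\,r_t.$$
Apply Lemma A.3 with $\theta$ so close to one that $\kappa_\gamma\theta^{1/\gamma}\ge K$. □

### A.4 Proof of Theorem 4.5(a)

*Proof.* For $u\ge0$ define
$$\varphi(u)=\max\Big\{0,\ \ 2^{1-\gamma}(1+u)^\gamma-u^\gamma,\ \ \big(u^\gamma+2^{1-\gamma}|1-u|^\gamma\big)\mathbb I(u\le1)\Big\}.$$
The last two entries both equal one at $u=1$, so $\varphi$ is continuous. Since $\gamma>1$, strict convexity gives $\varphi(u)<1$ for $u\ne1$. By compactness there is $\rho\in(0,1)$ with
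$$\varphi(u)^2+\varphi(2u)^2\le2-2\rho\qquad(0\le u\le1). \tag{10}$$
Put $\beta=4^{-\gamma}$, $g=\beta\rho/2$, and $y(v)=\operatorname{sign}(v)\,\omega(2|v|)/2$.

Define $w_k>0$ by $y(w_k/2)^2=2(1+g)\delta_k^2$. We attach the horizons $t(w_k)=\lfloor\beta n_k\rfloor$ and $t(w_k/2)=n_k$ to the two scales $\epsilon\in\{w_k,w_k/2\}$. For large $k_0$, both horizons lie in stage $k$, and we have $4w_{k+1}<w_k$ and $\omega(2w_k)\le1/2$. For both scales,
$$t(\epsilon)\,y(\epsilon)^2\le2(1+g)\log k,\qquad\epsilon=\big((1+g)^{1/(2\gamma)}\kappa_\gamma+o(1)\big)\,r_{t(\epsilon)}. \tag{11}$$

*Construction.* The windows are $W_k=[a_k,b_k)$, with center $z_k$ and length $2w_k$, starting from $z_{k_0}=1/2$. The coordinate $\xi_k=(\sigma,\epsilon)$ consists of a sign and a scale. If $\sigma=1$, set $b_{k+1}=z_k+\epsilon$. If $\sigma=-1$, set $a_{k+1}=z_k-\epsilon$. The windows are nested, and for almost every $\xi$ they have a common interior point $\tau^*$.

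Set $m=-1$ to the left of $W_{k_0}$, $m=1$ to its right, and $m(\tau^*)=0$. On $W_k\setminus W_{k+1}$ set
$$m(x)=\begin{cases}\max\{y(x-z_k),\ \omega(x-a_{k+1})\},&x\ge b_{k+1},\\ \min\{y(x-z_k),\ -\omega(b_{k+1}-x)\},&x<a_{k+1}.\end{cases}$$
Each piece is continuous, nondecreasing, and satisfies (2). Moreover, $\omega(2w_{k+1})\le|m|\le\omega(2w_k)$ on $W_k\setminus W_{k+1}$. Thus $m$ is nondecreasing and right-continuous, and $F_\xi=(1+m)/2$ belongs to $\mathcal F(c,\gamma)$.

*Comparison laws.* Let $Q_k^0$ have mean response $y(x-z_k)$ on $W_k$ and $m(x)$ elsewhere. Let $Q_k$ have mean response $0$ on $W_{k+1}$ and $m(x)$ elsewhere. They depend on $\xi$ as Lemma A.3 requires, and (8) holds because $\omega(2w_k)=O(\delta_k)$.

Let $\Delta(x)$ be the absolute difference of these two mean responses. It vanishes outside $W_k$. We claim that on $W_k$,
$$\Delta(x)\le y(\epsilon)\,\varphi(|x-z_k|/\epsilon). \tag{12}$$
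Take $\sigma=1$ and write $v=x-z_k$. If $v>\epsilon$, then $\omega(x-a_{k+1})\le\omega(v)\le y(v)$, so $\Delta(x)=0$. If $v\le\epsilon$, the definitions give $\Delta(x)\le(y(v)+\omega(\epsilon-v))_+$. This includes $x\in W_{k+1}$, where $\Delta(x)=y(v)\ge0$. Now divide by $y(\epsilon)=2^{\gamma-1}\omega(\epsilon)$. For $v<0$ we obtain the positive part of the second entry of $\varphi$, and for $v\ge0$ we obtain the third entry. The case $\sigma=-1$ is symmetric, which proves (12).

Put $\psi_i(\epsilon)=\varphi(|x_i-z_k|/\epsilon)^2$ if round $i$ is in stage $k$ and $x_i\in W_k$, and $\psi_i(\epsilon)=0$ otherwise. On $W_k$ the $\chi^2$ divergence equals $\Delta(x)^2/(1-y(x-z_k)^2)$. By (12), the divergence in round $i$ is therefore at most $(1+o(1))y(\epsilon)^2\psi_i(\epsilon)$.

*The two horizons conflict.* Let $t_1=t(w_k)$. By (10), on every history at least one scale satisfies $\sum_{i\le t_1}\psi_i(\epsilon)\le(1-\rho)t_1$. Since $\psi_i\le1$ and $t_1\ge\beta n_k/2$, that scale also satisfies
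$$\sum_{i\le t(\epsilon)}\psi_i(\epsilon)\le t(\epsilon)-\rho t_1\le(1-g)\,t(\epsilon). \tag{13}$$

Let $E_{\sigma,\epsilon}$ be the event that (13) holds and $\sigma(\hat\tau_{t(\epsilon)}-z_k)\le0$. It is determined by the history through $t(\epsilon)$. These four events cover all histories, so one of them has probability at least $1/4$ under $Q_k^0$. Take it as $E$, with $\xi_k=(\sigma,\epsilon)$ and $t=t(\epsilon)$.

By (11) and (13), on $E$ the divergences sum to at most $(2+o(1))(1-g^2)\log k$. Also $\operatorname{dist}(\hat\tau_t,W_{k+1})\ge\epsilon-2w_{k+1}=(1-o(1))\epsilon$. Lemma A.3 applies with $\theta=1-g^2/2$ and $K=(1+g)^{1/(2\gamma)}\kappa_\gamma$. □

### A.5 Proof of Theorem 4.5(b)

*Proof.* Fix $\epsilon>0$, and put $\lambda_t=\sqrt{2(1+\epsilon)}\,h_t$ and $\sigma_t=(-1)^t$. Modify Algorithm 2 to run two walks in each epoch, one on even rounds and one on odd rounds. Use the update of Lemma A.2 with $v_t=\sigma_t\lambda_t$.

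At time $T$ define
$$d=\omega^{-1}(e\lambda_T),\qquad q_t=\min\{\lambda_t,\ (e\lambda_T-\lambda_t)_+\}^2,\qquad U=\sum_{t\in\mathcal W_T}q_t,$$
$$C(z)=\sum_{t\in\mathcal W_T}q_t\,\mathbb I\big(\sigma_t(x_t-z)\notin[-\epsilon d,d]\big).$$
Report the midpoint of the convex hull of $\{z:C(z)<U/2\}$, or $1/2$ if this set is empty.

If $|z-z'|>(1+\epsilon)d$, each round is counted in at least one of $C(z)$ and $C(z')$, so $C(z)+C(z')\ge U$. The set therefore has diameter at most $(1+\epsilon)d$. We show that almost surely it contains $\tau^*$ for all large $T$.

First we compute $U$. The set $\mathcal W_T$ omits $o(T)$ rounds, and $q_t\le e^2\lambda_T^2$. A Riemann sum gives
$$\frac{U}{T\lambda_T^2}\to\int_{e^{-2}}^{4e^{-2}}(e-u^{-1/2})^2\,du+\int_{4e^{-2}}^1\frac{du}{u}=(\log4-1)+(2-\log4)=1.$$
Thus $U/2=(2+2\epsilon+o(1))\log\log T$.

Next we bound $C(\tau^*)$. For $t$ in epoch $j$, write $v=\sigma_t(x-\tau^*)$ and define $f_t$ by
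$$\sigma_tf_t(x)=\begin{cases}\big(\omega(\min\{v,D_j\})-\lambda_t\big)_+,&v\ge0,\\-\min\{\lambda_t,\ \Lambda_j|v|\},&v<0.\end{cases}$$
Condition 1 of Lemma A.2 holds because $\gamma\omega(D_j)/D_j\le\Lambda_j$ for large $k$. For condition 2, note that $\sigma_t(m(x)-v_t)$ is at least $\omega(v)-\lambda_t$ when $0<v\le D_j$, and at most $-\lambda_t$ when $v<0$. Condition 3 holds because $\lambda_t$ is eventually decreasing and $\|f_t-f_{t+2}\|_\infty\le\lambda_t-\lambda_{t+2}$ within an epoch.

For large $k$ we have $D_j\ge d$. Since $\omega(r)/r$ is increasing, $\Lambda_j\ge\ell^{1/4}\omega(d)/d$. If $q_t>0$, then $\lambda_t<\omega(d)$, and hence $\Lambda_j\epsilon d\ge\lambda_t$ for large $k$. It follows that $f_t(x)^2\ge q_t$ both when $v<-\epsilon d$ and when $v>d$. By Lemma A.2, almost surely for large $T$,
$$C(\tau^*)\le\sum_{t\in\mathcal W_T}f_t(x_t)^2\le(2+o(1))\log\log T<U/2.$$
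The error is then at most
$$\frac{(1+\epsilon)d}{2}=\frac{1+\epsilon}{2}\big(2e^2(1+\epsilon)\big)^{1/(2\gamma)}\,r_T.$$
Letting $\epsilon\downarrow0$ gives $K_{\rm dir}\le\frac12(2e^2)^{1/(2\gamma)}=(e^2/2)^{1/(2\gamma)}\kappa_\gamma$. □
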